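# Relative Q-learning Has Stretched Exponential Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relative Q-learning subtracts a baseline of weight $\delta$ from each Q-learning update. Devraj and Meyn introduced it to keep the asymptotic covariance bounded as the discount factor $\gamma$ tends to one, and conjectured that it also obeys an exponential tail bound. We show that their asynchronous algorithm does not, and determine what holds instead.

With a single reference pair, the error probability decays exponentially if $(2\gamma-1)\delta<1-\gamma$. If this inequality is reversed, the large deviations rate is zero in *every* MDP with at least three states, positive transition probabilities and generic costs. In these MDPs no tuning gives both an exponential tail and a covariance of smaller order than $(1-\gamma)^{-2}$.

We also find the worst-case tail exponent. Over MDPs with Dobrushin coefficient at most $\rho$, and for the recommended values of $\delta$, identifying the optimal policy with confidence $1-p$ takes a number of samples that is a power of $\log(1/p)$. The worst-case power is exactly $1+\Lambda/(1-\gamma\rho)$, where $\Lambda$ is explicit and $\Lambda\approx0.278\,\delta/(1-\gamma)$ for $\gamma$ near one.

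## 1 Introduction

Sample complexity bounds in reinforcement learning usually come from an inequality of the form
$$
\mathsf P\{\|\theta_n-\theta^*\|>\varepsilon\}\le C\exp(-n\bar I(\varepsilon)),\qquad \bar I(\varepsilon)>0. \tag{1}
$$
It implies that $O(\log(1/p))$ samples give confidence $1-p$. Logarithmic dependence on $1/p$ is known for Watkins' Q-learning, with factors polynomial in $1/(1-\gamma)$ [9, 10, 11].

Devraj and Meyn [7] observed that the greedy policy ignores additive constants in the Q-function. Their *relative Q-learning* algorithm subtracts $\delta\langle\mu,H_n\rangle$ from each temporal difference, where $H_n$ is the current estimate and $\mu$ is a probability mass function (pmf). This moves the slowest eigenvalue of the linearized dynamics from $-(1-\gamma)$ to $-(1-\gamma+\delta)$. The asymptotic covariance is then governed by $1-\gamma\rho^*$, where $\rho^*$ is the largest real part of a non-unit eigenvalue of the optimal transition matrix.

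They conjectured that (1) holds for this algorithm, with $\bar I$ quadratic [7, Section 1.2]. They also asked how $\delta$ and $\mu$ should be chosen. We consider the following question:

*How fast can the error probability of relative Q-learning decay?*

For the asynchronous algorithm of [7], the bound (1) fails even when $\gamma$ is fixed and every policy mixes rapidly. The worst-case error probability behaves like $\exp(-n^\beta)$, with
$$
\beta=\frac{1-\gamma\rho}{1-\gamma\rho+\Lambda},\qquad \Lambda\sim 0.2784\ldots\times\frac{\delta}{1-\gamma}\quad\text{as }\gamma\uparrow1. \tag{2}
$$
The horizon $1/(1-\gamma)$ therefore enters the sample complexity as the power of $\log(1/p)$. For $\gamma=0.99$ and $\delta=1$, this power exceeds $27$.

### 1.1 Rare update orders

Suppose that $\mu$ is a point mass, and let $r$ be the estimate at the reference pair. Ignore the costs.

If the trajectory lingers at some other state, the estimate there approaches $-\delta r/(1-\gamma)$. That state now has a large visit count, and hence a small step-size. If the trajectory next alternates between it and the reference pair, essentially only $r$ moves. It approaches $-Kr$, where
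$$
K=\frac{\gamma\delta}{(1-\gamma)(1+\delta)}. \tag{3}
$$
When $K>1$, repeating this pattern for $m$ steps produces an error polynomial in $m$, at a probability cost of $e^{-O(m)}$. Typical samples then need far more than $m$ steps to remove the error. The constant $\Lambda$ is the largest growth rate that any order of updates can produce.

### 1.2 Earlier tail bounds

The closest work is that of Chen, Maguluri and Zubeldia [6]. They prove Weibull tail bounds for contractive stochastic approximation with multiplicative noise, and show that lighter tails are impossible in general. Agrawal, Maguluri and Zubeldia [2] treat Markovian noise. The idea of combining a pathwise polynomial bound with later contraction is taken from [6]. In that work the growth exponent comes from an assumed bound on the noise. Our task is to decide whether relative Q-learning grows along feasible trajectories, and to compute the largest rate.

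That the order of coordinate updates can destabilize an iteration goes back to Chazan and Miranker [5]. The baseline originates in average-cost Q-learning [1], whose synchronous version has mean-square bounds [8]. Antrobius and Zhang [3] show that differential TD-learning can diverge when step-sizes are indexed by global time. Here they are indexed by visit counts, and the algorithm converges almost surely.

Wang, Blanchet and Glynn [12] estimate the Q-function up to a constant, under uniform mixing, with a leading term free of $\gamma$. They use variance reduction and a generative model. Our lower bounds hold under uniform mixing as well, and are specific to the algorithm.

**Organization:** Section 2 fixes the model. Section 3 states the results, and Section 4 draws their consequences for algorithm design. Section 5 lists open problems. The main proofs are in the Appendix.

## 2 Model and Algorithm

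The state space $\mathsf X$ and the action space $\mathsf U$ are finite. There are $d$ state-action pairs $i=(x,u)$, with costs $c(i)$ and transition probabilities $P(i,x')$. For $h\in\mathbb R^d$ write
$$
\underline h(x)=\min_u h(x,u),\qquad \|h\|=\max_i|h(i)|,\qquad \|h\|_S=\max h-\min h .
$$
The pairs $Z_n=(X_n,U_n)$ are generated by a randomized stationary policy. The first assumption below is in force throughout. The second is used for lower bounds.

**(P1)** The chain $Z$ is irreducible, with invariant pmf $\varpi$.

**(P2)** Every transition probability of $Z$ is positive.

### 2.1 The asynchronous recursion

Fix $\gamma\in(0,1)$, $\delta\ge0$ and a pmf $\mu$ on pairs. The temporal difference for a transition from $i$ to $x'$ is
$$
F_{i,x'}(h)=c(i)+\gamma\underline h(x')-\delta\langle\mu,h\rangle-h(i).
$$
Let $N_n(i)=\#\{k<n:Z_k=i\}$. Starting from a deterministic $H_0$, the algorithm changes one entry per step:
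$$
H_{n+1}(Z_n)=H_n(Z_n)+\alpha_{n+1}F_{Z_n,X_{n+1}}(H_n),\qquad \alpha_{n+1}=\frac{g}{k_0+N_{n+1}(Z_n)}. \tag{4}
$$
Here $g>0$ and $k_0\ge0$ are arbitrary. The case $k_0=0$ is the algorithm analyzed in [7]. The case $g=k_0=1/(1-\rho^*)$ is the step-size of their conjecture, applied to visit counts. Setting $\delta=0$ gives Watkins' algorithm.

The target is $H^*=Q^*-\delta\langle\mu,Q^*\rangle/(1-\gamma+\delta)$, where $Q^*$ is the optimal Q-function. It solves $\sum_{x'}P(i,x')F_{i,x'}(H^*)=0$ for all $i$. We write $\phi_n$ for a greedy policy of $H_n$, and $\phi^*$ for the optimal policy when it is unique.

### 2.2 Decay rate and growth rate

The Dobrushin coefficient of $P$ is $\bar\rho=\frac12\max_{i,j}\sum_{x'}|P(i,x')-P(j,x')|$. With $K$ as in (3) and $\log^+y=\log\max(y,1)$, define
$$
\kappa=\min\{1-\gamma\bar\rho,\ 1-\gamma+\delta\},\qquad
\Lambda=\Lambda(K)=\sup_{s>0}\frac1s\log^+\!\Big[K-(1+K)e^{-(1+\delta)s}\Big]. \tag{5}
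$$
Since $\rho^*\le\bar\rho$, the condition $\delta\ge\gamma(1-\rho^*)$ recommended in [7] gives $\kappa=1-\gamma\bar\rho$. Note also that $K>1$ if and only if $(2\gamma-1)\delta>1-\gamma$.

**Lemma 2.1.** *For fixed $\delta$, the function $\Lambda(K)$ is finite and continuous, and vanishes exactly when $K\le1$. Moreover,*
$$
\Lambda=\omega(K)\,\frac{1-\gamma+\delta}{1-\gamma},\qquad\text{where}\quad \omega(K)\uparrow\max_{y>1}\frac{\log(y-1)}{y}=0.2784\ldots\quad\text{as }K\uparrow\infty .
$$

*Proof.* For $K$ in a bounded set, the bracket in (5) is below one for all $s$ less than some $s_0>0$. As $\log^+$ is Lipschitz, $\Lambda$ is finite and locally Lipschitz. The bracket increases to $K$ as $s\to\infty$, which identifies the zero set.

Substitute $y=(1+K)(1+\delta)s$. The bracket becomes $(1+K)(1-e^{-y/(1+K)})-1$, which increases to $y-1$ with $K$. Finally, $(1+K)(1+\delta)=(1-\gamma+\delta)/(1-\gamma)$. ∎

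## 3 Tails of Relative Q-learning

### 3.1 Upper bounds

**Theorem 3.1.** *Fix $\varepsilon>0$.*

*(i) Suppose that $\delta<1-\gamma$, or that $\mu$ is a point mass and $K<1$. Then $\mathsf P\{\|H_n-H^*\|>\varepsilon\}\le Ce^{-n/C}$ for some $C<\infty$ and all $n$.*

*(ii) Suppose that $\mu$ is a point mass, and let $0<b<\kappa/(\kappa+\Lambda)$. Then $\mathsf P\{\|H_n-H^*\|>\varepsilon\}\le\exp(-n^b)$ for all large $n$.*

If $\phi^*$ is unique, the same bounds hold for $\mathsf P\{\phi_n\ne\phi^*\}$, by taking $\varepsilon$ below half the smallest action gap.

### 3.2 The threshold for exponential tails

**Theorem 3.2.** *Suppose that (P2) holds. Let $1,2$ be two states with $\underline c(1)\ne\underline c(2)$, and let $\mu_B$ be the mass that $\mu$ gives to all other states. If*
$$
(2\gamma-1)\,\delta\,\mu_B>1-\gamma, \tag{6}
$$
*then there is $b<1$ such that, for every $\varepsilon>0$ and all large $n$,*
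$$
\mathsf P\{\|H_n-H^*\|_S>\varepsilon\}\ge\exp(-n^b).
$$

Thus (1) fails for every $\varepsilon$, even when additive constants are ignored.

Suppose that $|\mathsf X|\ge3$, that $\underline c$ is one-to-one, and that $\mu$ is a point mass. We can then choose the two states so that $\mu_B=1$, and (6) becomes $K>1$. By Theorem 3.1(i), the threshold $K=1$ is exact in every such model.

### 3.3 The worst-case exponent

Fix $\rho\in(0,1)$. The model $\mathcal M_L$ has actions $\{0,1\}$ and $L$ triples of states $x_l^+,x_l^-,x_l^0$. Its costs are
$$
c(x_l^\pm,u)=\pm1+\frac u2,\qquad c(x_l^0,u)=\frac{2u}{1-\rho}.
$$
With probability $1-\rho$ the next state is uniform on $\mathsf X$. Otherwise $x_l^+$ and $x_l^-$ stay where they are, while $x_l^0$ moves to $x_l^+$ under action $0$ and to $x_l^-$ under action $1$. Training actions are chosen by a fair coin.

The optimal values at $x_l^+$ and $x_l^-$ differ by $2/(1-\gamma\rho)$. It follows that $\phi^*\equiv0$ is the unique optimal policy for every $\gamma$. Its transition matrix has eigenvalues $1$, $\rho$ and $0$, and $\rho^*=\bar\rho=\rho$. The model satisfies (P2) and assumptions (Q1)–(Q3) of [7]. The invariant pmf is
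$$
\varpi(x_l^\pm,u)=\frac{1+\rho/2}{6L},\qquad \varpi(x_l^0,u)=\frac{1-\rho}{6L}. \tag{7}
$$

To track the number of states required, set
$$
\lambda_J(s)=K\big(1-e^{-2J(1-\gamma)s}\big)\big(1-e^{-(1+\delta)s}\big)-e^{-(1+\delta)s},\qquad \Lambda_J=\sup_{s>0}\frac{\log^+\lambda_J(s)}{s}.
$$
Then $\Lambda_J\uparrow\Lambda$ as $J\to\infty$.

**Theorem 3.3.** *Suppose that $K>1$ and $\delta\ge\gamma(1-\rho)$, so that $\kappa=1-\gamma\rho$.*

*(i) For each $b>\kappa/(\kappa+\Lambda)$ there is $L$ such that, in $\mathcal M_L$, for every choice of $\mu,g,k_0,H_0$ and $\varepsilon>0$,*
$$
\mathsf P\{\phi_n\ne\phi^*\ \text{and}\ \|H_n-H^*\|_S>\varepsilon\}\ge\exp(-n^b)\quad\text{for all large }n. \tag{8}
$$

*(ii) If $\mu$ is a point mass and $\Lambda_J>0$, then (8) holds in $\mathcal M_{J+1}$ for each $b>\kappa/(\kappa+\Lambda_J)$.*

Let $\bar n(p)$ be the least integer such that $\mathsf P\{\phi_n\ne\phi^*\}\le p$ for all $n\ge\bar n(p)$. Under the hypotheses of Theorem 3.3, the upper and lower bounds combine to give
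$$
\sup_{\text{models}}\ \inf_{\mu,\,g,\,k_0,\,H_0}\ \limsup_{p\downarrow0}\ \frac{\log\bar n(p)}{\log\log(1/p)}=1+\frac{\Lambda}{1-\gamma\rho}. \tag{9}
$$
The supremum is over models satisfying (P1), with $\bar\rho\le\rho$ and a unique optimal policy.

Polynomially many states come close to this value when $\mu$ is a point mass. For $\delta=1$ and $J\ge(1-\gamma)^{-2}$, the choice $s=4(1-\gamma)$ gives $\Lambda_J\ge0.27/(1-\gamma)$ for all $\gamma$ near one.

**Overview of proofs:** Appendix A shows that a path with prescribed transition counts follows an ODE. Appendix B proves that no path grows faster than $n^{g\Lambda+o(1)}$ when $\mu$ is a point mass. Typical samples between times $m$ and $n$ shrink the error by about $(m/n)^{g\kappa}$. The two effects balance at $m=n^{\kappa/(\kappa+\Lambda)}$, and the gain $g$ cancels. Appendix C realizes a class of switched ODEs by feasible trajectories. Appendices D and E construct the unstable ODEs needed for the two lower bounds.

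## 4 Discussion

### 4.1 Covariance versus tail

When $\phi^*$ is unique, the asymptotic covariance in [7] is the positive semidefinite solution of
$$
(gA+\tfrac12I)\Sigma+\Sigma(gA+\tfrac12I)^\intercal+g^2\Sigma_\Delta=0,\qquad A=-(I-\gamma P^*+\delta\mathbf 1\mu^\intercal).
$$
We regard it as infinite if no such solution exists. Here $P^*$ is the transition matrix on pairs under $\phi^*$. The matrix $\Sigma_\Delta$ is diagonal, with entries $\gamma^2\operatorname{Var}(V^*(X_1)\mid Z_0=i)$, where $V^*=\underline Q^*$. The proof below is unchanged if these entries are divided by $\varpi(i)$ to account for visit frequencies.

**Corollary 4.1.** *Suppose that (P2) holds, $|\mathsf X|\ge3$ and $\underline c$ is one-to-one. There is $c_0>0$, depending only on $P$ and $c$, with the following property. For every $\gamma\ge3/4$ at which $\phi^*$ is unique, and every $(\delta,\mu,g)$, either the conclusion of Theorem 3.2 holds or*
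$$
\operatorname{trace}\Sigma\ge\frac{c_0}{(1-\gamma)^2}.
$$

*Proof.* Choose the two states of least mass, so that $\mu_B\ge1/3$. If (6) fails, then $\lambda:=1-\gamma+\delta\le7(1-\gamma)$.

Since $A\mathbf 1=-\lambda\mathbf 1$, there is a real left eigenvector $\nu$ for $-\lambda$ of unit Euclidean length. It satisfies $(2g\lambda-1)\nu^\intercal\Sigma\nu=g^2\nu^\intercal\Sigma_\Delta\nu$. The inequality $2g\lambda-1\le g^2\lambda^2$ gives
$$
\operatorname{trace}\Sigma\ge\lambda^{-2}\min_i\Sigma_\Delta(i,i).
$$
Each conditional variance is at least $\frac12\|V^*\|_S^2\min_{i,x'}P(i,x')$. The Bellman equation gives $\|V^*\|_S\ge\frac12\|\underline c\|_S>0$. ∎

The corollary concerns the whole estimate, including its constant component. On differences of entries, relative Q-learning and Watkins' algorithm with the same gain have equal asymptotic covariance [7, Section 5.2]. That agreement does not extend to tails. Watkins' algorithm has an exponential tail by Theorem 3.1(i), while Theorem 3.2 concerns precisely these differences.

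### 4.2 Which baseline is best?

By Lemma 2.1, $\Lambda$ increases with $\delta$. Within the range $\delta\ge\gamma(1-\rho)$, the smallest weight therefore gives the best worst-case tail. A point mass is an optimal $\mu$ for this criterion: it attains (9), and no pmf does better, even one chosen with knowledge of the model. This answers the two design questions of [7] as far as the worst-case tail exponent is concerned.

## 5 Conclusions and Open Problems

The covariance bounds of [7] cannot be strengthened to exponential tail bounds for the asynchronous algorithm. Exponential tails are lost once $\delta$ exceeds a constant multiple of $1-\gamma$, and (9) gives the best guarantee that remains.

These results are asymptotic in $n$, with constants depending on the model. They do not locate the confidence level at which the rare trajectories begin to dominate. They also do not apply to synchronous updates, where the baseline only shifts the estimate by a constant.

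Three questions remain:

(i) What is the exact tail exponent of a given model?

(ii) What happens at $K=1$, where Theorem 3.1 gives $\exp(-n^{1-o(1)})$?

(iii) Can projection of the iterates give an exponential tail whose rate matches the Gaussian prediction uniformly in $\gamma$?

# Appendix

A *path* is any sequence of pairs. The recursion (4) is defined along every path. Under (P2), the first $m$ steps of a path have probability at least $e^{-Cm}$, provided its initial pair has positive probability. Unless stated otherwise, constants may depend on the model and on the parameters of the algorithm, but not on time.

## A ODE Approximation

Given a stochastic $d\times|\mathsf X|$ matrix $\hat P$ and *speeds* $s_i\ge0$, let $\Phi_t$ be the flow of
$$
\dot h(i)=f_i(h):=s_i\sum_{x'}\hat P(i,x')F_{i,x'}(h). \tag{10}
$$
The vector field has Lipschitz constant at most $(2+\delta)\max_is_i$. Write
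$$
N_{m,n}(i,x')=\#\{m\le k<n:Z_k=i,\ X_{k+1}=x'\}.
$$
The first lemma is a deterministic form of the usual ODE approximation [4].

**Lemma A.1.** *Fix $\hat P$, the speeds and $T<\infty$. Let $\zeta\le1$, and let $0=\tau_m\le\dots\le\tau_{m'}\le T$ have increments at most $\zeta$. Suppose that $N_m(i)\ge1/\zeta$ and*
$$
\big|N_{m,n}(i,x')-\hat P(i,x')N_m(i)(e^{s_i\tau_n/g}-1)\big|\le\zeta N_m(i)
$$
*for all $i,x'$ and $m\le n\le m'$. Then $\|H_n-\Phi_{\tau_n}(H_m)\|\le C\zeta(1+\|H_m\|)$ for these $n$.*

*Proof.* Summing over $x'$ gives $N_n(i)=N_m(i)(e^{s_i\tau_n/g}+O(\zeta))$. Hence
$$
N_{m,n}(i,x')=\hat P(i,x')\big(N_n(i)-N_m(i)\big)+O(\zeta N_m(i)).
$$
The step-sizes used at $i$ decrease, are at most $g/N_m(i)$, and sum to $g\log(N_n(i)/N_m(i))+O(\zeta)=s_i\tau_n+O(\zeta)$. Summation by parts gives
$$
\sum_{k=m}^{n-1}\alpha_{k+1}\mathbb 1\{Z_k=i,X_{k+1}=x'\}=s_i\hat P(i,x')\tau_n+O(\zeta).
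$$
In particular, the sum of all step-sizes is bounded. By the discrete Grönwall inequality, both $\max_k\|H_k\|$ and $\sum_k\|H_{k+1}-H_k\|$ are $O(1+\|H_m\|)$. A second summation by parts yields
$$
H_n=H_m+\sum_{k=m}^{n-1}f(H_k)(\tau_{k+1}-\tau_k)+O(\zeta)(1+\|H_m\|).
$$
The points $\Phi_{\tau_n}(H_m)$ satisfy the same relation, because the increments are at most $\zeta$. Subtract and apply Grönwall's inequality again. ∎

For the rest of this appendix all speeds equal one. Let $\hat H$ be the target $H^*$ of the model $\hat P$, and define $\kappa$ from $\hat P$ by (5). The next proof follows [7, Appendix C].

**Lemma A.2.** $\|\Phi_t(h)-\hat H\|\le(3+2t)e^{-\kappa t}\|h-\hat H\|$.

*Proof.* Let $h_t=\Phi_t(h)$, $e_t=h_t-\hat H$ and $r_t=\langle\mu,e_t\rangle$. The entries of $v_t=\underline h_t-\underline{\hat H}$ lie between $\min e_t$ and $\max e_t$, and
$$
\dot e_t=-e_t+\gamma\hat Pv_t-\delta r_t\mathbf 1.
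$$
We have $\|\hat Pv_t\|_S\le\bar\rho\|e_t\|_S$. Variation of constants and Grönwall's inequality give $\|e_t\|_S\le2e^{-\kappa t}\|e_0\|$. Next, $|\dot r_t+(1-\gamma+\delta)r_t|\le\|e_t\|_S$, so $|r_t|\le(1+2t)e^{-\kappa t}\|e_0\|$. Finally, $\|e_t\|\le|r_t|+\|e_t\|_S$. ∎

Let $\hat\varpi$ be a positive pmf. Call a path *$\zeta$-regular from $m$*, for $(\hat\varpi,\hat P)$, if for all $i,x'$ and $n\ge m$,
$$
|N_m(i)-m\hat\varpi(i)|\le\zeta m,\qquad |N_{m,n}(i,x')-(n-m)\hat\varpi(i)\hat P(i,x')|\le\zeta n .
$$
Such a path is $O(\zeta)$-regular from every later time. If $\zeta$ is small and $m\ge1/\zeta$, Lemma A.1 with $\tau_n=g\log(n/m)$ gives, for each fixed $R$,
$$
\|H_n-\Phi_{g\log(n/m)}(H_m)\|\le C_R\,\zeta(1+\|H_m\|),\qquad m\le n\le Rm. \tag{11}
$$

**Lemma A.3.** *Let $0<\kappa'<\kappa$ and $\varepsilon>0$. There are $\zeta>0$ and $C$ such that, on any path that is $\zeta$-regular from $m\ge1/\zeta$,*
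$$
\|H_n-\hat H\|\le C(m/n)^{g\kappa'}\|H_m-\hat H\|+\varepsilon,\qquad n\ge m.
$$

*Proof.* Choose an integer $R\ge2$ with $(3+2g\log R)R^{-g\kappa}\le\frac12R^{-g\kappa'}$. Put $e_j=\|H_{R^jm}-\hat H\|$. Lemma A.2 and (11) give
$$
e_{j+1}\le\tfrac12R^{-g\kappa'}e_j+C\zeta(1+e_j)\le R^{-g\kappa'}e_j+C\zeta
$$
for small $\zeta$. Between $R^jm$ and $R^{j+1}m$ the error is at most $C(e_j+\zeta)$. Iterate, and decrease $\zeta$ if necessary. ∎

We also need a standard bound on counts. By Poisson's equation for $Z$, the difference $N_{0,n}(i,x')-n\varpi(i)P(i,x')$ is a martingale with bounded increments plus a bounded term. Azuma's inequality gives, from every initial pair,
$$
\mathsf P\{|N_{0,n}(i,x')-n\varpi(i)P(i,x')|>y\}\le Ce^{-y^2/(Cn)},\qquad y>0. \tag{12}
$$

## B Growth on an Arbitrary Path

**Lemma B.1.** *Suppose that $\mu$ is a point mass and $\delta>0$. For each $K'>K$ there is $C$ such that $\|H_n\|\le Cn^{g\Lambda(K')}$ on every path, for all $n\ge1$.*

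*Proof.* Write $\Lambda'=\Lambda(K')$ and $r_n=\langle\mu,H_n\rangle$. Call a step *large* if $(1+\delta)\alpha>1/2$. The number of large steps is bounded, and each multiplies $1+\|H\|$ by a bounded factor.

Consider an interval without large steps, reindexed to start at $0$. Define $t_n$ by
$$
e^{-(1+\delta)t_n}=\prod\big(1-(1+\delta)\alpha_{k+1}\big),
$$
where the product is over updates $k<n$ of the reference pair. Since $-\log(1-y)\le y+y^2$ on $[0,\frac12]$, these times add up to at most $g\log n+O(1)$ over all intervals before the original time $n$. It therefore suffices to prove $\|H_n\|\le C(1+\|H_0\|)e^{\Lambda't_n}$ on one interval.

Choose $R_0$, a fixed multiple of $1+\|H_0\|$, such that
$$
\min\Big\{1,\frac{\delta}{1-\gamma}\Big\}R_0\ge\|H_0\|,\qquad (K'-K)R_0\ge\frac{\|c\|}{(1-\gamma)(1+\delta)}.
$$
Fix $n$, and put $R=\max\{R_0,-r_0,\dots,-r_{n-1}\}$ and $M=(\|c\|+\delta R)/(1-\gamma)$. Because $\|c\|+\gamma M+\delta R=M$, induction in (4) shows that $\max H_k\le M$ for $k\le n$.

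An update of the reference pair replaces $r_k$ by a convex combination of $r_k$ and a number $\xi_k$, with weight $(1+\delta)\alpha_{k+1}$ on the latter. Here
$$
\xi_k=\frac{c(Z_k)+\gamma\underline H_k(X_{k+1})}{1+\delta}\le\frac{\|c\|+\gamma M}{1+\delta}\le K'R .
$$
If $R=R_0$, this gives $r_n\le R_1:=\max(1,K')R_0$. Otherwise $R=-r_k$ for some $k<n$, and by (5),
$$
r_n\le R\Big[K'-(1+K')e^{-(1+\delta)(t_n-t_k)}\Big]\le|r_k|\,e^{\Lambda'(t_n-t_k)} .
$$
The same argument with signs reversed bounds $-r_n$ and $-\min H_n$. Induction on $n$ gives $|r_n|\le R_1e^{\Lambda't_n}$. Hence $\|H_n\|\le(\|c\|+\delta R_1e^{\Lambda't_n})/(1-\gamma)$. ∎

**Proof of Theorem 3.1.** Apply Lemma A.3 to $(\varpi,P)$ with tolerance $\varepsilon/2$. By (12) and a union bound, the path is $\zeta$-regular from $m$ except with probability $Ce^{-m/C}$.

In case (i) the iterates are bounded uniformly over paths. If $\delta<1-\gamma$, a step with $\alpha\le1$ cannot increase $\max\{\|H\|,\|c\|/(1-\gamma-\delta)\}$, and there are boundedly many other steps. Otherwise use Lemma B.1 with $K'=1$. Now take $m=\lceil\theta n\rceil$ with $\theta>0$ small.

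In case (ii) we may assume $\delta>0$. By Lemma 2.1, there are $b'\in(b,1)$, $\kappa'<\kappa$ and $K'>K$ with $b'\Lambda(K')<(1-b')\kappa'$. Take $m=\lceil n^{b'}\rceil$. On a regular path, for large $n$,
$$
\|H_n-H^*\|\le Cn^{g[b'\Lambda(K')-(1-b')\kappa']}+\varepsilon/2\le\varepsilon. \qquad∎
$$

## C Steering the Algorithm

Partition $\mathsf X$ into nonempty sets $\mathsf A$ and $\mathsf B$. For $a,a'\in\mathsf A$ and $t,s\ge0$, not both zero, the *move* $(a,t;a',s)$ is the time-one map of (10) in which:

- pairs at $a$ have speed $t$ and successor $a$;
- pairs over $\mathsf B$ have speed $s$ and successor $a'$;
- all other pairs have speed zero.

A *cycle of length* $T>0$ is a composition $\Psi$ of finitely many moves in which the speeds of each pair add up to $T$.

Let $P^\circ$ be the model in which every state is absorbing, and let $H^\circ$ be its target. With $v=\underline H^\circ$,
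$$
H^\circ(x,u)=c(x,u)+\gamma v(x)-\delta\langle\mu,H^\circ\rangle,\qquad (1-\gamma)v=\underline c-\delta\langle\mu,H^\circ\rangle. \tag{13}
$$
An *$\eta$-orbit* of a map $\Psi$ is a sequence with $h_0=H^\circ$ and $\|h_{k+1}-\Psi(h_k)\|\le\eta(1+\|h_k\|)$.

**Proposition C.1.** *Fix a cycle $\Psi$ of length $T$, a number $\eta>0$ and an initial pair. There are a path and times $m_1<m_2<\cdots$ such that:*

*(i) $H^\circ,H_{m_1},H_{m_2},\dots$ is an $\eta$-orbit of $\Psi$;*

*(ii) at time $m_k$, all pairs over $\mathsf A$ have a common count $n_k$, and all pairs over $\mathsf B$ have a common count $n_k'\le\eta n_k$;*

*(iii) $m_k\asymp n_k\asymp n_k'\asymp e^{kT/g}$.*

*Proof.* Let $[x]$ be the word that lists each pair at state $x$ once. We choose a large integer $R\ge1/\eta$, and then a large $n_0'$.

*Initialization.* After the initial pair, proceed in rounds. In round $j$, write $j$ copies of $[x]$ for each state $x$ in turn. Omit the initial pair from round one, so that all counts agree at the end of each round. This path is $O(m^{-1/2})$-regular from $m$, for the uniform pmf and $P^\circ$. By Lemma A.3, $H_n\to H^\circ$ along it.

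Stop after a late round, when all counts equal $n_0'$. Changing the next letter affects only the last update, by $O(1/n_0')$. For each $a\in\mathsf A$ in turn, write $(R-1)n_0'$ copies of $[a]$. By Lemma A.1 this approximates the move $(a,g\log R;a,0)$, which fixes $H^\circ$. At the resulting time $m_0$ we have $n_0=Rn_0'$. For fixed $R$, $H_{m_0}\to H^\circ$ as $n_0'\to\infty$.

*One cycle.* Suppose the counts satisfy $n_k\ge Rn_k'$. Run through the moves in ODE time $\tau$, and let $t_a(\tau)$ and $t_B(\tau)$ be the integrated speeds. Write letters by two rules:

- Whenever $n_ke^{t_a(\tau)/g}$ reaches a new integer, write $[a]$.
- Whenever $n_k'e^{t_B(\tau)/g}$ reaches a new integer, write every pair over $\mathsf B$ once. Follow each by $[a']$, where $a'$ is the successor in the current move.

Pairs over $\mathsf B$ have exactly the prescribed successors, and finish with count $n_{k+1}'=\lfloor n_k'e^{T/g}\rfloor$. Pairs over $\mathsf A$ receive $O(n_k')$ extra visits and $O(n_k')$ wrong successors. Delete or duplicate $O(n_k')$ words produced by the first rule, so that these pairs all finish with count $n_{k+1}=\lceil n_ke^{T/g}\rceil$. This is possible for large $R$, because $T>0$.

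Assign to each letter the ODE time at which it was written. Lemma A.1 then applies to each move with $\zeta=O(1/R+1/n_0')$, with a constant independent of $k$, $R$ and $n_0'$. Since moves are Lipschitz,
$$
\|H_{m_{k+1}}-\Psi(H_{m_k})\|\le C(1/R+1/n_0')(1+\|H_{m_k}\|).
$$
This proves (i) for large $R$ and $n_0'$; the error $H_{m_0}-H^\circ$ is absorbed in the first step. The recursions for the counts preserve $n_k\ge Rn_k'$, and give (ii) and (iii). ∎

## D Instability above the Threshold

**Lemma D.1.** *Under the hypotheses of Theorem 3.2, let $\mathsf A=\{1,2\}$. There are a cycle and $\eta>0$ such that $\|h_k\|$ grows at least geometrically along every $\eta$-orbit.*

*Proof.* Let $\Psi_1^t$ and $\Psi_2^t$ be the moves $(1,2t;2,t)$ and $(2,2t;1,t)$. Their composition, in either order, is a cycle of length $2t$.

*The limit of a long move.* Put $e=h-H^\circ$ and $y_a=\underline h(a)-v(a)$. By (13), $\Psi_1^t$ is the time-$t$ map of
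$$
\begin{aligned}
\dot e(1,u)&=2\big[\gamma y_1-\delta\langle\mu,e\rangle-e(1,u)\big],\\
\dot e(x,u)&=\gamma\big[v(2)-v(x)+y_2\big]-\delta\langle\mu,e\rangle-e(x,u),\qquad x\in\mathsf B,
\end{aligned}
$$
with $e(2,\cdot)$ frozen. The differences $e(1,u)-e(1,u')$ decay as $e^{-2t}$, and $y_1$ lies between the extreme values of $e(1,\cdot)$. Replacing $y_1$ by $e(1,u)$ therefore introduces an exponentially decaying forcing term and makes the system affine.

On the moving coordinates, the matrix of this affine system is $-S(D+\delta\mathbf 1\mu^\intercal)$, with $S$ and $D$ positive diagonal. On the coordinates with $\mu(i)>0$, it is a negative diagonal matrix times the positive definite matrix $\operatorname{diag}(\mu)D+\delta\mu\mu^\intercal$. The other coordinates are stable and do not feed back. So the matrix is Hurwitz, and
$$
\sup_h\frac{\|\Psi_1^t(h)-\Psi_1(h)\|}{1+\|h\|}\to0\qquad\text{as }t\to\infty, \tag{14}
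$$
where $\Psi_1(h)$ is the equilibrium. The map $\Psi_1$ is Lipschitz and depends only on $h(2,\cdot)$. At the equilibrium, $e(1,\cdot)$ is the constant $y_1=-\delta\langle\mu,e\rangle/(1-\gamma)$.

Let $\mu_1,\mu_2$ be the masses of the two states, and let $\bar v$ be the $\mu$-average of $v$ over $\mathsf B$. If $e(2,\cdot)$ is the constant $y$, solving the equilibrium equations gives
$$
y_1=\psi_1(y):=-\frac{(\mu_2+\gamma\mu_B)\,y+\gamma\mu_B\,(v(2)-\bar v)}{\mu_1+(1-\gamma)(\mu_B+1/\delta)}.
$$
Define $\Psi_2$ and $\psi_2$ symmetrically. By (6), the product of the two slopes is
$$
\lambda=\prod_{a=1,2}\frac{\mu_a+\gamma\mu_B}{\mu_a+(1-\gamma)(\mu_B+1/\delta)}>1 .
$$

*The initial point.* Suppose that $\psi_2(\psi_1(0))=\psi_1(\psi_2(0))=0$. Since $\lambda\ne1$, this forces $\psi_1(0)=\psi_2(0)=0$, and hence $v(1)=v(2)$. By (13), that contradicts $\underline c(1)\ne\underline c(2)$. After relabeling, we may therefore assume that the fixed point $y^\star$ of $\psi_2\circ\psi_1$ is nonzero.

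The range of $\Psi=\Psi_2\circ\Psi_1$ lies in a line $\{h^\star+z\xi:z\in\mathbb R\}$, on which $e(2,\cdot)\equiv y^\star+z$. Define a Lipschitz function $z(h)$ by $\Psi(h)=h^\star+\lambda z(h)\xi$. Whenever $e(2,\cdot)\equiv y$, we have $z(h)=y-y^\star$. Consequently
$$
z(\Psi h)=\lambda z(h),\qquad z_0:=|z(H^\circ)|>0 .
$$

*Perturbed orbits.* Choose $C_1$ such that $1+\|h\|\le C_1|z(h)|$ at $h=H^\circ$, and at every point of the line with $|z(h)|\ge z_0$. Consider a $2\eta$-orbit of $\Psi$. If $|z(h_k)|\ge z_0$ and $1+\|h_k\|\le2C_1|z(h_k)|$, then
$$
|z(h_{k+1})|\ge(\lambda-O(\eta))|z(h_k)|,\qquad 1+\|h_{k+1}\|\le(C_1\lambda+O(\eta))|z(h_k)| .
$$
For small $\eta$ both hypotheses persist, and $|z(h_k)|$ grows geometrically. Fix such an $\eta$. By (14), for large $t$ every $\eta$-orbit of $\Psi_2^t\circ\Psi_1^t$ is a $2\eta$-orbit of $\Psi$. ∎

**Proof of Theorem 3.2.** Proposition C.1 and Lemma D.1 give a path and $\theta\in(0,1/3]$ such that, for large $k$, $\|H_{m_k}\|\ge m_k^{4\theta}$ and all counts at time $m_k$ are at least $m_k/C$.

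Consider any continuation after $m_k$. Every later step-size is $O(1/m_k)$, and their sum up to time $n$ is at most $dg\log(Cn/m_k)$. Each step multiplies $\|H\|+\|c\|$ by at least $1-(2+\delta)\alpha\ge e^{-2(2+\delta)\alpha}$. With $C_2=2(2+\delta)dg$, we obtain
$$
\|H_j\|+\|c\|\ge C^{-1}(m_k/n)^{C_2}m_k^{4\theta},\qquad m_k\le j\le n .
$$
Choose $b'\in(1/2,1)$ with $4\theta b'-C_2(1-b')>2\theta$. Given a large $n$, take $m_k\asymp n^{b'}$ and $j=n-\lceil n^{1-\theta}\rceil$. Then $\|H_j\|\ge n^{2\theta}$ on every continuation.

It remains to produce a large span. Fix one maximizer and one minimizer of $H_j-H^*$. As $d\ge3$, there is a pair $i=(x,u)$ different from both. Require $Z_{j+1}=\dots=Z_n=i$. Put $\sigma=n^{-3\theta/2}\|H_j\|$, so that $\sigma\ge n^{\theta/2}$. The step from $j$ to $j+1$ has size $O(n^{-b'}\|H_j\|)=o(\sigma)$, and afterwards only the entry $i$ changes.

If $\|H_j-H^*\|_S>\sigma$, then $\|H_n-H^*\|_S\ge\sigma-o(\sigma)$.

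Otherwise $H_{j+1}=\pm\|H_j\|\mathbf 1+O(\sigma)$, and so $|F_{i,x}(H_{j+1})|\ge\frac12(1-\gamma+\delta)\|H_j\|$. As a function of the entry $i$, $F_{i,x}$ is decreasing with Lipschitz constant at most $1+\delta$. Each update thus multiplies it by a factor in $[1-(1+\delta)\alpha,\,1]$. The total displacement of this entry is at least
$$
\frac{|F_{i,x}(H_{j+1})|}{1+\delta}\Big(1-\prod(1-(1+\delta)\alpha)\Big)\ge C^{-1}n^{-\theta}\|H_j\|=C^{-1}n^{\theta/2}\sigma,
$$
because there are $n-j-1$ factors, each with $\alpha\ge g/(k_0+n)$.

In both cases $\|H_n-H^*\|_S\ge\sigma/2\to\infty$. We prescribed $O(n^{b'}+n^{1-\theta})$ transitions. By (P2), the theorem holds for any $b\in(\max\{b',1-\theta\},1)$. ∎

## E Attaining the Largest Growth Rate

We now use many states of $\mathsf A$ in rotation. Each can then relax for a long time while the counts over $\mathsf B$ keep pace.

**Lemma E.1.** *Fix $J$ and $s$ with $\lambda:=\lambda_J(s)>1$. Let $T=2Js$ and $1<\lambda'<\lambda^{2J}$. There are $\eta\in(0,1)$ and $c_0>0$, independent of $L$ and $\mu$, with the following property.*

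*In $\mathcal M_L$, let $\mathsf A$ consist of the states $x_l^\pm$ from $J$ of the triples, and suppose that $\mu$ gives $\mathsf A$ mass at most $\eta$. Then there is a cycle of length $T$ whose $\eta$-orbits satisfy, for each of these triples and all $k\ge1$,*
$$
\underline h_k(x_l^+)-\underline h_k(x_l^-)\ge c_0\max\{(\lambda')^k,\ \|h_k\|\}.
$$

*Proof.* All constants in this proof are independent of $L$ and $\mu$. This is possible because $\|c\|$, $\|H^\circ\|$ and the Lipschitz constants in (10) have such bounds.

Conditioning $\mu$ on $\mathsf B$ changes $H^\circ$ by $O(\eta)$ and each vector field by $O(\eta\|h\|)$. By Grönwall's inequality, an $\eta$-orbit becomes an $O(\eta)$-orbit for the conditioned pmf, once its initial point is replaced. We may therefore assume that $\mu$ is supported on $\mathsf B$.

*Coordinates.* Put $\bar r=(1-\gamma)\langle\mu,c\rangle/(1-\gamma+\delta)$ and $y(h)=\langle\mu,h\rangle-\bar r$. List $\mathsf A$ as $a_1,\dots,a_{2J}$, so that the signs $\sigma_j=\underline c(a_j)$ alternate and $\sigma_1y(H^\circ)\le0$. Define
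$$
Y(h)=-\sigma_1y(h),\qquad z_j(h)=\sigma_j\Big(\underline h(a_j)+\frac{\delta\bar r}{1-\gamma}\Big).
$$
Let $\mathcal C$ be the set on which $Y$ and all $z_j$ are nonnegative. From (13) and $|\underline c|\le1$,
$$
y(H^\circ)=\frac{\gamma\langle\mu,\underline c\rangle}{1-\gamma+\delta},\qquad (1-\gamma)z_j(H^\circ)=1-\sigma_j\delta\,y(H^\circ)>0 .
$$
Thus $H^\circ\in\mathcal C$.

*The cycle.* For $j=1,\dots,2J$, perform $(a_j,T;a_j,0)$ and then $(a_j,0;a_j,s)$. Call the composition $\Psi$. View the two moves as running at unit speed, for times $T$ and $s$. During the first, $y$ is constant. Since $\sigma_jc(a_j,u)\ge1/2$, almost everywhere
$$
\dot z_j\ge\tfrac12-(1-\gamma)z_j-\delta\sigma_jy .
$$
During the second, $z_j$ is constant and $\sigma_j\dot y=\gamma z_j-(1+\delta)\sigma_jy$.

Let $h\in\mathcal C$ and $Y_0=Y(h)$. Let $Y_j$ be the value of $\sigma_jy$ after stage $j$, so that $Y_{2J}=Y(\Psi h)$. By induction on $j$,
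$$
\begin{aligned}
z_j(\Psi h)&\ge\big(1-e^{-(1-\gamma)T}\big)\frac{1/2+\delta Y_{j-1}}{1-\gamma},\\
Y_j&=\big(1-e^{-(1+\delta)s}\big)\frac{\gamma z_j(\Psi h)}{1+\delta}-e^{-(1+\delta)s}Y_{j-1}\ \ge\ \lambda Y_{j-1}+(\lambda-1)w_0 ,
\end{aligned}
$$
for a constant $w_0>0$. Set $W=Y+w_0$.

The equality for $Y_j$ shows that $z_j(\Psi h)=O(W(\Psi h))$. Throughout the cycle $|y|\le Y_{2J}$, because $y$ is monotone during each move. Also $0\le z_j\le e^Tz_j(\Psi h)$, because $e^{(1-\gamma)t}z_j$ increases while $z_j$ moves. Every moving entry relaxes towards $c(i)+\gamma\underline h(a_j)-\delta\langle\mu,h\rangle$, which is therefore $O(W(\Psi h))$. In summary, for $h\in\mathcal C$ and positive constants $c_1,C_1$,
$$
W(\Psi h)\ge\lambda^{2J}W(h),\qquad z_j(\Psi h)\ge c_1W(h),\qquad \|\Psi h\|\le\|h\|+C_1W(\Psi h). \tag{15}
$$

*Perturbed orbits.* Choose $C_2$ with $1+\|H^\circ\|\le C_2w_0$ and $C_2/\lambda'+C_1<C_2$. Suppose that $h_k\in\mathcal C$ and $1+\|h_k\|\le C_2W(h_k)$. The functions $W$ and $z_j$ are 1-Lipschitz. For small $\eta$, (15) gives
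$$
W(h_{k+1})\ge\lambda'W(h_k),\qquad z_j(h_{k+1})\ge\tfrac12c_1W(h_k),
$$
$$
1+\|h_{k+1}\|\le(C_2+O(\eta))W(h_k)+C_1W(h_{k+1})\le C_2W(h_{k+1}).
$$
So both hypotheses hold for all $k$.

The difference $\underline h_{k+1}(x_l^+)-\underline h_{k+1}(x_l^-)$ is a sum of two of the $z_j(h_{k+1})$, and is thus at least $c_1W(h_k)$. To finish, note that $W(h_k)\ge(\lambda')^kw_0$ and $\|h_{k+1}\|\le C(1+\|h_k\|)\le CC_2W(h_k)$. ∎

**Proof of Theorem 3.3.** In case (i), first choose $J$ with $\Lambda_J>0$ and $b>\kappa/(\kappa+\Lambda_J)$. In either case, choose $s$, $\lambda'$ and $b'<\min(b,1)$ such that $\Lambda'=T^{-1}\log\lambda'$ satisfies
$$
b'\Lambda'>(1-b')\kappa . \tag{16}
$$
Let $\eta$ be given by Lemma E.1, decreased if necessary so that $\eta\le(1-\rho)/2$. In case (i) take $L\ge J/\eta$ and use the $J$ triples of least mass. In case (ii) use the $J$ triples that avoid the reference pair. Fix one of these triples, drop its index, and set
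$$
D(h)=\underline h(x^+)-\underline h(x^-),\qquad E(h)=h(x^0,0)-h(x^0,1)-D(h).
$$

*The rare prefix.* Given $n$, follow the path of Proposition C.1 through a time $m_k\asymp n^{b'}$. Then append copies of $[x]$, for each $x\in\mathsf B$ in turn, until the counts are proportional to $\varpi$ up to rounding. This is possible by (7) and $n_k'\le\eta n_k$. At the resulting time $m\asymp n^{b'}$ we have $N_m(i)=m\varpi(i)+O(1)$.

The added step-sizes have bounded sum, since $n_k'\asymp n_k$. They therefore increase $1+\|H\|$ by at most a bounded factor. Apart from the first step, whose step-size is $O(1/m)$, they do not change the entries over $\mathsf A$. Lemma E.1 gives
$$
D_m:=D(H_m)\ge C^{-1}\max\{m^{g\Lambda'},\ \|H_m\|\}. \tag{17}
$$
This prefix has probability at least $e^{-Cm}$.

*The typical continuation.* By (12), for large $m$ the following event has conditional probability at least $1/2$:
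$$
|N_{m,j}(i,x')-(j-m)\varpi(i)P(i,x')|\le j^{2/3}\qquad\text{for all }i,x'\text{ and }j\ge m .
$$
On this event the path is $O(j^{-1/3})$-regular from each $j\ge m$. Choose $\kappa'\in(0,\kappa)$ with $g(\kappa-\kappa')<1/3$. Lemma A.3, (11) and (17) give, for $m\le j\le j'\le2j$,
$$
\|H_{j'}-\Phi_{g\log(j'/j)}(H_j)\|\le C\big[1+j^{-1/3}(m/j)^{g\kappa'}D_m\big], \tag{18}
$$
where $\Phi$ is the unit-speed flow for $P$. Along this flow the baseline and the uniform jumps cancel from $D$ and $E$. Almost everywhere,
$$
\dot D=-\kappa D+O(1),\qquad \dot E=-E+O(1),
$$
where the $O(1)$ terms involve only the costs.

Apply (18) between the successive times $m,2m,4m,\dots,n$. The error made in the block starting at $j$ contributes at most
$$
C(j/n)^{g\kappa}\big[1+j^{-1/3}(m/j)^{g\kappa'}D_m\big]
$$
to each of $D(H_n)$ and $E(H_n)$. By the choice of $\kappa'$, these contributions sum to $O(1)+O(m^{-1/3}(m/n)^{g\kappa}D_m)$. Since $|E(H_m)|=O(D_m)$ and $1-\kappa=\gamma\rho$,
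$$
H_n(x^0,0)-H_n(x^0,1)=(m/n)^{g\kappa}D_m\Big[1+O(m^{-1/3})+O\big((m/n)^{g\gamma\rho}\big)\Big]+O(1).
$$
By (16) and (17), the right side tends to $+\infty$. Hence $\phi_n(x^0)=1\ne\phi^*(x^0)$, and $\|H_n-H^*\|_S>\varepsilon$ for large $n$. This happens with probability at least $\frac12e^{-Cm}\ge\exp(-n^b)$. ∎
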